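\documentclass[reqno]{amsart}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eqd}{\stackrel{d}{=}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp uniqueness for energy minimization by rotationally invariant distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tan proved that rotational symmetrization does not increase the energies $\E\ip{X,X'}^k$, and that a subexponential random vector attaining equality for every $k$ is rotationally invariant. We determine the exact range of this uniqueness statement in dimensions $n\ge2$. For any radial distribution with finite moments and any set of exponents, we give a necessary and sufficient condition for uniqueness. It can hold even when the moment problem is indeterminate. For tails $e^{-\varphi(r)}$, with $\varphi$ convex and superlinear in $\log r$, it becomes an explicit integral test. If all exponents are used, the test is $\int^\infty\varphi(r)r^{-2}dr=\infty$. When this integral converges, we construct a non-invariant vector whose inner product has the same \emph{distribution} as that of its symmetrization. We also find all continuous dot product kernels for which the inequality holds for every bounded random vector.
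\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a random vector in $\R^n$, let $X'$ be an independent copy, and consider the energy
\[
I_k(X):=\E\ip{X,X'}^k .
\]
Write $X_{rot}$ for a rotationally invariant vector with $\norm{X_{rot}}\eqd\norm X$. The main theorem of Tan \cite[Theorem 2.7]{Tan} has two parts. The first, which contains the real Welch bounds, is the inequality
\begin{equation}\label{tan}
I_k(X)\ge I_k(X_{rot}),
\end{equation}
valid for each positive integer $k$ with $\E\norm X^k<\infty$. The second says that $X$ is rotationally invariant if it is subexponential and equality holds for all $k$. In this paper we replace both hypotheses of the second part by conditions that are necessary and sufficient. We assume throughout that $n\ge2$.

Equality for all $k$ means that $X$ and $X_{rot}$ have the same moments, so uniqueness follows whenever $X_{rot}$ is determined by its moments. The strongest earlier result that we know comes from combining this with a theorem of Berg and Thill \cite{BT}: it suffices that the Stieltjes moment problem for $\norm X^2$ be determinate. This argument does not use the fact that the two vectors have the same radial distribution. By using it, we obtain an exact criterion for every radial distribution with finite moments and every set $K$ of exponents (Theorem \ref{criterion}). The criterion is satisfied by some indeterminate distributions.

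Our first application makes the criterion explicit. Let $\varphi\ge0$ be nondecreasing, and convex and superlinear as a function of $\log r$. Consider the vectors with $\E e^{\varphi(\norm X/b)}<\infty$ for some $b>0$. Theorem \ref{tails} says that equality in \eqref{tan} for all $k\in K$ forces rotational invariance in this class if and only if
\[
\int_1^\infty\varphi\Big(c\exp\sum_{k\in\Lambda,\ k\le t}\frac2k\Big)\frac{dt}{t^2}=\infty\qquad\text{for every }c>0,
\]
both when $\Lambda$ is the even part of $K$ and when it is the odd part. Tan's statement is the case in which $\varphi(r)=r$ and all exponents are used. The one-variable analysis behind this test is due to Fuchs \cite{Fuchs} and Malliavin \cite{Mal}.

For heavier tails, one might hope to save uniqueness by using the whole distribution of $\ip{X,X'}$, as in the Gaussian test of Tan and Vershynin \cite{TV}. We show that the threshold stays exactly where it is. If $\int_1^\infty\varphi(r)r^{-2}dr<\infty$, then every rotationally invariant density bounded below by a positive multiple of $e^{-\varphi(\norm x)}$ shares both its radial distribution and its inner product distribution with a non-invariant density (Theorem \ref{twin}). This requires solving a quadratic equation in infinitely many spherical harmonics, which we do by means of a telescoping identity. Finally, we prove that the only continuous functions that can replace $t^k$ in \eqref{tan}, for all bounded $X$, are the power series with nonnegative non-constant coefficients (Theorem \ref{kernels}).

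Section 2 contains the criterion and an indeterminate example. Section 3 derives the integral test. The distribution of the inner product is treated in Section 4, and general kernels in Section 5.

\section{Eccentricity tensors and a criterion for uniqueness}

Tan expresses the gap in \eqref{tan} as $\norm{E^k_X}^2$, where $E_X^k=\E X^{\otimes k}-\E X_{rot}^{\otimes k}$ is the $k$-th eccentricity tensor. We begin by splitting this quantity into spherical harmonics. For distributions on the sphere, this is the method of Ehler and Okoudjou \cite{EO}.

\begin{notation}
Let $\N=\{1,2,\dots\}$. Let $\sigma$ be the uniform probability measure on $S^{n-1}$, and let $(Y_{l,j})_j$ be a real orthonormal basis, in $L^2(\sigma)$, of the spherical harmonics of degree $l$. For $x\ne0$ we abbreviate $Y(x/\norm x)$ to $Y(x)$, and we set $Y(0)=0$.
\end{notation}

If $Y$ is a spherical harmonic of degree $l$ and $\re s\ge0$, the Funk--Hecke formula \cite{Groemer} gives
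\begin{equation}\label{FH}
\int|\ip{\theta,\theta'}|^s\sgn(\ip{\theta,\theta'})^l\,Y(\theta')\,d\sigma(\theta')=c_l(s)Y(\theta),\qquad
c_l(s)=\frac{\Gamma(\frac n2)\Gamma(s+1)}{2^s\,\Gamma(1+\frac{s-l}2)\Gamma(\frac{s+l+n}2)}.
\end{equation}
The value of $c_l(s)$ is standard. For $\re s>l$ it follows from Rodrigues' formula and $l$ integrations by parts, and it extends by analyticity. In particular,
\begin{equation}\label{ratio}
c_{l+2}(s)=\frac{s-l}{s+l+n}\,c_l(s).
\end{equation}

\begin{lemma}[Decomposition of the gap]\label{gap}
If $k\in\N$ and $\E\norm X^k<\infty$, then
\[
I_k(X)-I_k(X_{rot})=\sum_{\substack{1\le l\le k\\ l\equiv k\ (2)}}c_l(k)\sum_j\Big(\E\,\norm X^kY_{l,j}(X)\Big)^2,
\]
and each coefficient $c_l(k)$ in this sum is positive.
\end{lemma}

\begin{proof}
By \eqref{FH}, the polynomial kernel $\ip{\theta,\theta'}^k$ equals $\sum_lc_l(k)\sum_jY_{l,j}(\theta)Y_{l,j}(\theta')$, where $0\le l\le k$ and $l\equiv k\pmod 2$. These coefficients are positive by their formula. Substitute the directions of $X$ and $X'$, multiply by $\norm X^k\norm{X'}^k$, and take expectations. The term with $l=0$ depends only on the radial distribution, and all other terms vanish for $X_{rot}$.
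\end{proof}

\begin{definition}
Let $\nu$ be a probability measure on $[0,\infty)$ with finite moments of all orders, and let $K\subset\N$. The pair $(\nu,K)$ is \emph{rigid} if every random vector in $\R^n$ with radial distribution $\nu$ that attains equality in \eqref{tan} for all $k\in K$ is rotationally invariant. We write $\nu_+$ for the restriction of $\nu$ to $(0,\infty)$, and
\[
K_l:=\{k\in K: k\ge l,\ k\equiv l \ (\mathrm{mod}\ 2)\}.
\]
Thus $K_1$ and $K_2$ are the odd and even parts of $K$.
\end{definition}

\begin{theorem}[Criterion for uniqueness]\label{criterion}
Let $n\ge2$, let $\nu$ have finite moments of all orders, and let $K\subset\N$. Then $(\nu,K)$ is rigid if and only if, for every $l\ge1$, the span of $\{r^k:k\in K_l\}$ is dense in $L^1(\nu_+)$. In particular, rigidity does not depend on $n$.
\end{theorem}

\begin{proof}
Let $X$ have radial distribution $\nu$, and put
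\[
g_{l,j}(r):=\E\big(Y_{l,j}(X)\mid\norm X=r\big).
\]
These functions belong to $L^\infty(\nu_+)$. By Lemma \ref{gap}, equality holds for all $k\in K$ if and only if
\begin{equation}\label{annihilate}
\int r^kg_{l,j}(r)\,d\nu_+(r)=0\qquad\text{for all }l\ge1,\text{ all }j,\text{ and all }k\in K_l .
\end{equation}
If the spans are dense, \eqref{annihilate} forces $g_{l,j}=0$ almost everywhere for all $l\ge1$. Spherical harmonics span a dense subspace of $C(S^{n-1})$. Hence the direction of $X$, given $\norm X=r$, is uniform for $\nu_+$-almost every $r$, and $X$ is rotationally invariant.

Suppose instead that the span is not dense for some $l$. The Hahn--Banach theorem gives a nonzero real $g\in L^\infty(\nu_+)$ that annihilates it. Set $g(0)=0$. For small $\varepsilon>0$, draw $(r,\theta)$ from the probability measure
\[
\big(1+\varepsilon g(r)Y_{l,1}(\theta)\big)\,d\nu(r)\,d\sigma(\theta)
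\]
and let $X=r\theta$. Then $X$ has radial distribution $\nu$ and $g_{l,1}=\varepsilon g$, while the other functions in \eqref{annihilate} vanish. So \eqref{annihilate} holds, but $X$ is not rotationally invariant.
\end{proof}

The following example shows that the criterion goes strictly beyond moment determinacy.

\begin{example}
Let $K=\N$ and $\beta>0$, and let $\nu$ give mass proportional to $2^{-\beta j^2}$ to the point $2^j$, for $j\ge0$. We claim that $(\nu,\N)$ is rigid exactly when $\beta>1$, whereas $X_{rot}$ is not determined by its moments for any $\beta<2$.

Let $\beta>1$, and let $g$ be a bounded function annihilating $r^k$ for all $k\in K_l$. The entire function $A(z)=\sum_jg(2^j)2^{-\beta j^2}z^j$ vanishes at $2^l,2^{l+2},\dots$, and
\[
\log_2\max_{|z|=2^T}|A(z)|\le \frac{T^2}{4\beta}+O(1).
\]
If $A$ were not identically zero, Jensen's formula would bound the left side from below by $T^2/4-O(T)$. So $g=0$, and the pair is rigid.

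Next write $\prod_{m\ge1}(1-z/4^m)=\sum_je_jz^j$. Euler's expansion of this product gives $|e_j|\asymp2^{-j^2-j}$. The function $g(2^j)=e_j2^{\beta j^2}$ annihilates $r^2,r^4,\dots$. It is bounded when $\beta\le1$, so rigidity fails in that range.

When $\beta<2$, the function $r^2g(r)$ lies in $L^2(\nu)$ and is orthogonal to every even polynomial. Polynomials are dense in $L^2$ of a Stieltjes determinate measure \cite{BT}, so the law of $\norm X^2$ is Stieltjes indeterminate. Hence another rotationally invariant distribution has the same moments as $X_{rot}$.
\end{example}

\section{Applications to tail conditions and sparse sets of exponents}

We now ask how many exponents are needed for a given rate of tail decay.

\begin{definition}
A \emph{gauge} is a continuous nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ such that $u\mapsto\varphi(e^u)$ is convex and $\varphi(r)/\log r\to\infty$ as $r\to\infty$. A random vector $X$ has \emph{$\varphi$-tails} if $\E e^{\varphi(\norm X/b)}<\infty$ for some $b>0$. For $\Lambda\subset\N$ and $t\ge0$, set
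\[
\Psi_\Lambda(t):=\exp\sum_{k\in\Lambda,\ k\le t}\frac2k .
\]
We call $\Lambda$ \emph{$\varphi$-large} if $\int_1^\infty\varphi(c\Psi_\Lambda(t))\,t^{-2}dt=\infty$ for every $c>0$.
\end{definition}

A vector with $\varphi$-tails has finite moments of all orders. The gauges $r$ and $r^2$ give the subexponential and the subgaussian vectors. A function such as $r/\log r$ becomes a gauge once it is made constant on a suitable initial interval. Being $\varphi$-large is unaffected by deleting finitely many elements of $\Lambda$, or by multiplying $\varphi$ by a positive constant.

We use one half of Malliavin's weighted M\"untz theorem. The case $\varphi(r)=r$ goes back to Fuchs \cite{Fuchs}.

\begin{theorem}[Malliavin, 1955 \cite{Mal}; see also \cite{AB}]\label{malliavin}
If $\varphi$ is a gauge and $\Lambda\subset\N$ is $\varphi$-large, then the functions $r^ke^{-\varphi(r)}$, $k\in\Lambda$, span a uniformly dense subspace of the continuous functions on $(0,\infty)$ that vanish at $0$ and at $\infty$.
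\end{theorem}

\begin{theorem}[Integral test]\label{tails}
Let $n\ge2$, let $\varphi$ be a gauge, and let $K\subset\N$. The following are equivalent.
\begin{enumerate}
\item[a)] Every random vector in $\R^n$ with $\varphi$-tails that attains equality in \eqref{tan} for all $k\in K$ is rotationally invariant.
\item[b)] The pair $(\nu_\varphi,K)$ is rigid, where $\nu_\varphi$ is the radial distribution of the density proportional to $e^{-\varphi(\norm x)}$.
\item[c)] The odd part and the even part of $K$ are both $\varphi$-large.
\end{enumerate}
\end{theorem}

For necessity we use the classical construction of Fuchs and Malliavin. We give it in full, because Section 4 needs an estimate for each factor separately. Let $z=\xi+iy$ range over the half-plane $H=\{\xi>0\}$. An analytic function on $H$ is called \emph{real} if it is real on $(0,\infty)$. Put
\[
M(\xi):=\sup_{r>0}r^\xi e^{-\varphi(r)},\qquad
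b_k(z):=\frac{k+n-z}{k+n+z}\,e^{2z/(k+n)},\qquad
\beta_k(z):=\begin{cases}e^{2\xi/k},&k\le8|z|,\\ e^{4\xi|z|/k^2},&k>8|z|.\end{cases}
\]
On compact sets $b_k=1+O(k^{-2})$. Hence $W_\Lambda:=\prod_{k\in\Lambda}b_k$ is analytic and real on $H$, and its zeros are the points $k+n$ with $k\in\Lambda$.

\begin{lemma}\label{outer}
We have $|b_k|\le\beta_k$ on $H$. If $\Lambda$ is not $\varphi$-large, there is a real, zero-free analytic function $\Omega$ on $H$ such that
\[
|\Omega(z)|\prod_{k\in\Lambda}\beta_k(z)\le M(\xi).
\]
\end{lemma}

\begin{proof}
With $\kappa=k+n$,
\[
\log|b_k(z)|=\frac{2\xi}\kappa+\frac12\log\Big(1-\frac{4\kappa\xi}{|\kappa+z|^2}\Big)
\le\frac{2\xi}{\kappa}-\frac{2\kappa\xi}{(\kappa+|z|)^2}
\le\min\Big(\frac{2\xi}{\kappa},\frac{4\xi|z|}{\kappa^2}\Big).
\]
This proves the first claim. For $\rho>0$ we have $\sum_{\rho<k\le8\rho}2/k\le16$ and $\sum_{k>8\rho}4\rho/k^2\le1$, so
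\begin{equation}\label{prodbeta}
\prod_{k\in\Lambda}\beta_k(z)\le e^{17\xi}\,\Psi_\Lambda(|z|)^\xi .
\end{equation}

Choose $c>0$ such that $h(t):=\varphi(c\Psi_\Lambda(|t|))$ is integrable against $dt/(1+t^2)$, and let $U$ be its Poisson integral on $H$. The segment $[-i|z|,i|z|]$ subtends a right angle at $z$, so its complement in the imaginary axis has harmonic measure $1/2$. Since $h$ is nonnegative and nondecreasing in $|t|$, we get $U(z)\ge h(|z|)/2$.

As $U$ is even in $y$, it has a harmonic conjugate $V$ that vanishes on $(0,\infty)$. Set $\Omega(z)=(ce^{-17})^ze^{-2(U+iV)(z)}$. By \eqref{prodbeta}, $|\Omega|\prod_{k\in\Lambda}\beta_k$ is at most $r^\xi e^{-\varphi(r)}$, where $r=c\Psi_\Lambda(|z|)$.
\end{proof}

\begin{lemma}[Mellin inversion]\label{mellin}
Let $F$ be analytic and real on $H$, with $|F(z)|\le A\,M(\xi)|1+z|^{-2}$. Then there is a continuous function $w:(0,\infty)\to\R$ such that
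\[
|w(r)|\le Ae^{-\varphi(r)}\qquad\text{and}\qquad\int_0^\infty r^{z-1}w(r)\,dr=F(z)\quad(z\in H).
\]
\end{lemma}

\begin{proof}
Let $w(r)=\frac1{2\pi}\int_\R F(\xi+iy)r^{-\xi-iy}dy$. It is real by symmetry, and it does not depend on $\xi>0$ by Cauchy's theorem. Therefore
\[
|w(r)|\le A\inf_{\xi>0}M(\xi)r^{-\xi}=Ae^{-\varphi(r)}.
\]
The equality is Legendre duality for the nondecreasing convex function $\varphi(e^u)$, whose conjugate is $\log M$. The Mellin integral of $w$ thus converges absolutely on $H$, and it equals $F$ by Fourier inversion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tails}]
Assume c), so that every $K_l$ is $\varphi$-large. Let $X$ have $\varphi$-tails and radial distribution $\nu$. After rescaling $X$, we may suppose that $\int e^\varphi d\nu<\infty$. If $g\in L^\infty(\nu_+)$ annihilates $r^k$ for all $k\in K_l$, then the finite signed measure $ge^\varphi d\nu_+$ annihilates the functions $r^ke^{-\varphi}$. Theorem \ref{malliavin} gives $g=0$, so a) follows from Theorem \ref{criterion}. A vector with radial distribution $\nu_\varphi$ has $(\varphi/2)$-tails, so the same argument applied to $\varphi/2$ gives b).

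Now suppose that $\Lambda=K_l$ is not $\varphi$-large, where $l=1$ or $l=2$. By Lemma \ref{outer}, we can apply Lemma \ref{mellin} to $F=\Omega W_\Lambda/(1+z)^2$. The function $g=we^\varphi$ is bounded and nonzero. For $k\in\Lambda$, the integral $\int r^kg\,d\nu_\varphi$ is a multiple of $F(k+n)=0$. So b) fails, by Theorem \ref{criterion}. Repeating this with $2\varphi$ gives a counterexample with radial distribution $\nu_{2\varphi}$. It has $\varphi$-tails, so a) fails too.
\end{proof}

\begin{example}
Let $\varphi(r)=r^\alpha$, and let $K$ consist of the positive integers congruent to $0$ or $1$ modulo $2q$. Both parts of $K$ have $\Psi(t)\asymp t^{1/q}$, so uniqueness holds exactly when $\alpha\ge q$. For subgaussian vectors, therefore, the exponents $k\equiv0,1\pmod4$ suffice.

For subexponential vectors, any set of exponents with $\sum1/k<\infty$ can be discarded. By Mertens' estimates, one can even discard all primes congruent to $1$ modulo $4$, since then $\Psi_{K_1}(t)\asymp t/\log t$. One cannot discard all primes, since then $\Psi_{K_1}(t)\asymp t/\log^2t$.
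\end{example}

\section{Applications to the distribution of the inner product}

Tan and Vershynin \cite{TV} characterized the standard Gaussian vector by the distributions of $\norm X$ and $\ip{X,X'}$. The counterexamples of Section 3 only match moments. They leave open whether these two distributions detect rotational invariance for heavier tails. We now settle this.

\begin{theorem}\label{twin}
Let $n\ge2$, and let $\varphi$ be a gauge with $\int_1^\infty\varphi(r)r^{-2}dr<\infty$. Let $Z$ be a rotationally invariant vector in $\R^n$ whose density satisfies $p(x)\ge a\,e^{-\varphi(\norm x)}$ for some $a>0$. Then there is a random vector $X$, which is not rotationally invariant, such that
\[
\norm X\eqd\norm Z\qquad\text{and}\qquad\ip{X,X'}\eqd\ip{Z,Z'}.
\]
\end{theorem}

For instance, $Z$ may have a multivariate Student or Cauchy distribution, or density proportional to $e^{-\norm x^\alpha}$ with $0<\alpha<1$.

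We shall perturb $p$ by a series $\sum_m w_m(\norm x)Y_m(x)$, where $Y_m$ has degree $2m$. This changes $\E|\ip{Z,Z'}|^s$ by a multiple of $\sum_mc_{2m}(s)F_m(s+n)^2$, where $F_m$ is the Mellin transform of $w_m$. The next identity makes this sum vanish. Put $\zeta=s+n/2$ and $\mu_j=2j+n/2$, and define
\[
R_1(s):=1,\qquad R_m(s):=\frac{\mu_{m-1}\,\zeta^{m-2}}{(s-2)(s-4)\cdots(s-2m+2)}\quad(m\ge2).
\]

\begin{lemma}[Telescoping identity]\label{telescope}
If $\re s=0$, then $\sum_{m=1}^\infty c_{2m}(s)R_m(s)^2=0$.
\end{lemma}

\begin{proof}
We have $s-2j=\zeta-\mu_j$ and $s+2j+n=\zeta+\mu_j$. So \eqref{ratio} gives
\[
c_{2m}(s)=c_2(s)\prod_{j=1}^{m-1}\frac{\zeta-\mu_j}{\zeta+\mu_j}.
\]
Let $S_m=\prod_{j=1}^{m-1}\zeta^2/(\zeta^2-\mu_j^2)$, with $S_1=1$. For $m\ge2$,
\[
c_{2m}(s)R_m(s)^2=c_2(s)\,\frac{\mu_{m-1}^2\,\zeta^{2m-4}}{\prod_{j=1}^{m-1}(\zeta^2-\mu_j^2)}=c_2(s)(S_m-S_{m-1}).
\]
The $m$-th partial sum is therefore $c_2(s)S_m$, which tends to zero because $\mu_j\to\infty$.
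\end{proof}

The poles of $R_m$ lie at positive even integers, so a product from Section 3 removes them. Let $\Lambda=\{2,4,6,\dots\}$ and $W=W_\Lambda$.

\begin{lemma}\label{bound}
For every $m\ge1$, the function $W(z)R_m(z-n)$ is analytic and real on $H$, and
\[
|W(z)R_m(z-n)|\le C_n\,m^{-n}\,|1+z|^n\prod_{k\in\Lambda}\beta_k(z),
\]
where $C_n$ depends only on $n$.
\end{lemma}

\begin{proof}
The case $m=1$ follows from $|b_k|\le\beta_k$, so let $m\ge2$. With $s=z-n$, the numerator of $b_k$ is $k-s$. Up to sign, $WR_m$ is thus obtained from $W$ by replacing this numerator with $\zeta=z-n/2$ for $k=2,\dots,2m-4$, and with $\mu_{m-1}$ for $k=2m-2$. In particular, it is analytic and real.

Each new numerator has modulus at most $|k+n+z|$. So a modified factor with $k\le8|z|$ is still bounded by $\beta_k$. If $k>8|z|$, its exponential part has modulus at most $e^{1/4}$, and $|\zeta|\le(k+n)/2$. In that case a factor with numerator $\zeta$ is at most $e^{1/4}/2\le\frac23\beta_k$, and the factor with numerator $\mu_{m-1}$ is at most $2\beta_k$.

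At most $4|z|$ elements of $\Lambda$ satisfy $k\le8|z|$. Writing $T=4|z|+2$, we obtain
\[
|W(z)R_m(z-n)|\le2\min\big(1,(2/3)^{m-T}\big)\prod_{k\in\Lambda}\beta_k(z).
\]
The lemma follows, since $m^n\min(1,(2/3)^{m-T})=O_n(T^n)$ and $T\le6|1+z|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{twin}]
Since $\Psi_\Lambda(t)\asymp t$ for $t\ge1$, the set $\Lambda$ is not $\varphi$-large. Take $\Omega$ from Lemma \ref{outer}, and define
\[
F_m(z):=\frac{\Omega(z)W(z)R_m(z-n)}{(1+z)^{n+2}}.
\]
By Lemmas \ref{outer}, \ref{mellin} and \ref{bound}, $F_m$ is the Mellin transform of a continuous real function $w_m$ with $|w_m|\le C_nm^{-n}e^{-\varphi}$. Moreover $w_1\not\equiv0$, because $F_1\not\equiv0$.

Let $Y_m=Y_{2m,1}$. By the addition formula, $\sup|Y_m|^2$ is at most the dimension of the harmonics of degree $2m$, which is $O_n(m^{n-2})$. Hence the series
\[
q(x):=\sum_{m=1}^\infty w_m(\norm x)Y_m(x)
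\]
converges absolutely, and the sum of the absolute values of its terms is $O_n(e^{-\varphi(\norm x)})$. Also, $q$ has mean zero on every sphere centered at the origin. So for small $\varepsilon>0$, the function $p+\varepsilon q$ is the density of a vector $X$ with $\norm X\eqd\norm Z$. This vector is not rotationally invariant, since $w_1\not\equiv0$.

Let $s$ be purely imaginary, and let $\omega$ be the area of $S^{n-1}$. We expand $\E|\ip{X,X'}|^s$ in polar coordinates and integrate term by term, which the bound on $q$ permits. By \eqref{FH} and orthogonality, all mixed terms vanish, including those between $p$ and $q$. What remains is
\[
\E|\ip{X,X'}|^s-\E|\ip{Z,Z'}|^s
=\varepsilon^2\omega^2\sum_{m\ge1}c_{2m}(s)F_m(s+n)^2
=\varepsilon^2\omega^2F_1(s+n)^2\sum_{m\ge1}c_{2m}(s)R_m(s)^2 .
\]
This is zero by Lemma \ref{telescope}. Both inner products are almost surely nonzero, so $\log|\ip{X,X'}|$ and $\log|\ip{Z,Z'}|$ have the same characteristic function. Since $p$ and $q$ are even, both inner products are symmetric. They therefore have the same distribution.
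\end{proof}

Together with Section 3, this gives a single threshold for both forms of uniqueness.

\begin{corollary}\label{threshold}
Let $n\ge2$ and let $\varphi$ be a gauge. The following are equivalent.
\begin{enumerate}
\item[a)] $\int_1^\infty\varphi(r)r^{-2}dr=\infty$.
\item[b)] Every $X$ with $\varphi$-tails and $I_k(X)=I_k(X_{rot})$ for all $k$ is rotationally invariant.
\item[c)] Every $X$ with $\varphi$-tails and $\ip{X,X'}\eqd\ip{X_{rot},X_{rot}'}$ is rotationally invariant.
\end{enumerate}
\end{corollary}

\begin{proof}
The odd and the even integers both have $\Psi(t)\asymp t$, so a) implies b) by Theorem \ref{tails}. Equal distributions have equal moments, so b) implies c). If a) fails, apply Theorem \ref{twin} to the gauge $2\varphi$ and the density proportional to $e^{-2\varphi(\norm x)}$. The resulting vector has $\varphi$-tails and violates c).
\end{proof}

\begin{remark}
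Both forms of uniqueness hold for $\varphi(r)=r/\log r$, and both fail for $\varphi(r)=r/(\log r)^{1+\delta}$ when $\delta>0$. The implication from a) to b) can also be deduced from Carleman's classical determinacy theorem, and the integral is familiar from Krein's condition for the moment problem \cite{Sch}. The new implication is the one from c) to a).
\end{remark}

\section{Applications to energy optimization with general kernels}

For a function $f$ on $\R$, write $I_f(X)=\E f(\ip{X,X'})$. Lu and Sun \cite{LS} showed that, for $n\ge2$, the continuous positive definite kernels $f(\ip{x,y})$ on $\R^n$ are the power series with nonnegative coefficients. The inequality $I_f(X)\ge I_f(X_{rot})$ asks for less, since it only tests perturbations that preserve the radial distribution. Nevertheless, up to additive constants it admits no further kernels.

\begin{theorem}\label{kernels}
Let $n\ge2$ and let $f:\R\to\R$ be continuous. Then $I_f(X)\ge I_f(X_{rot})$ for every bounded random vector $X$ in $\R^n$ if and only if $f(t)=\sum_{k\ge0}a_kt^k$ on $\R$, with $a_k\ge0$ for all $k\ge1$.
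\end{theorem}

\begin{proof}
Sufficiency follows by summing \eqref{tan}. For necessity, suppose first that $f$ is smooth on $\R\setminus\{0\}$, and put
\[
f_l(\rho):=\frac1{2\pi}\int_0^{2\pi}f(\rho\cos\theta)\cos l\theta\,d\theta .
\]

Fix $l\ge1$, radii $r_1,r_2>0$ and real numbers $\alpha_1,\alpha_2$. In a fixed plane through the origin, place the signed measure $\alpha_j\cos(l\theta)\,d\theta/2\pi$ on the circle of radius $r_j$, and let $\delta$ be the sum of these two measures. Average $\delta$ over rotations with respect to a continuous probability density on $SO(n)$. The result $\tilde\delta$ has a bounded density of mean zero on each of the two spheres.

Let $\mu$ be the average of the uniform probability measures on these spheres. For small $\varepsilon$, the measure $\mu+\varepsilon\tilde\delta$ is a probability measure whose symmetrization is $\mu$. The mixed terms in its energy vanish, because $\int f(\ip{x,y})d\mu(y)$ depends only on $\norm x$. So the hypothesis gives $\iint f(\ip{x,y})\,d\tilde\delta\,d\tilde\delta\ge0$. Concentrating the density on $SO(n)$ at the identity, we obtain $\sum_{j,j'}\alpha_j\alpha_{j'}f_l(r_jr_{j'})\ge0$. Thus
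\begin{equation}\label{psd}
f_l(\rho)\ge0\qquad\text{and}\qquad f_l\big(\sqrt{\rho\rho'}\big)^2\le f_l(\rho)f_l(\rho')\qquad(l\ge1,\ \rho,\rho'>0).
\end{equation}

After adding a constant, $\theta\mapsto f(\cos\theta)$ is a continuous function with nonnegative Fourier coefficients. It is therefore a multiple of the characteristic function of a distribution on the integers. It is smooth near $\theta=0$, so this distribution has all moments, and the function is smooth everywhere. Looking near $\theta=\pi/2$, we see that $f$ is smooth at $0$. Taylor's formula now gives
\[
f_l(\rho)=\frac{f^{(l)}(0)}{2^l\,l!}\rho^l+O(\rho^{l+1})\qquad(\rho\to0),
\]
so $f^{(l)}(0)\ge0$ for $l\ge1$.

By \eqref{psd}, the function $u\mapsto e^{-lu}f_l(e^u)$ is convex. It is bounded as $u\to-\infty$, and hence nondecreasing. Consequently
\[
0\le f_l(\rho)\le(\rho/R)^l\max_{[-R,R]}|f|\qquad\text{for every }R>\rho .
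\]
The Chebyshev coefficients of $f$ on any interval $[-\rho,\rho]$ thus decay faster than every geometric sequence. So $f$ extends to an entire function, and it has the required form.

For general $f$, consider $\tilde f(t)=\int f(\lambda t)\chi(\lambda)d\lambda$, where $\chi$ is a smooth probability density supported near $1$. This function inherits the hypothesis and is smooth away from $0$. By the case already proved, it is entire with nonnegative non-constant coefficients, and so $|\tilde f(z)-f(0)|\le\tilde f(|z|)-f(0)$ for complex $z$. As $\chi$ concentrates at $1$, we have $\tilde f\to f$ locally uniformly on $\R$. Montel's theorem then shows that $f$ is entire, and that its coefficients are limits of those of $\tilde f$.
\end{proof}

Theorem \ref{criterion} tells us when these energies have a unique minimizer.

\begin{corollary}\label{unique}
Let $n\ge2$, let $f(t)=\sum_{k\ge0}a_kt^k$ with $a_k\ge0$ for $k\ge1$, and put $K=\{k\ge1:a_k>0\}$. Suppose that $\nu$ has finite moments $m_k$ of all orders and that $\sum_{k\ge1}a_km_k^2<\infty$. Then the rotationally invariant distribution minimizes $I_f$ among those with radial distribution $\nu$. It is the only minimizer if and only if $\{r^k:k\in K_l\}$ spans a dense subspace of $L^1(\nu_+)$ for every $l\ge1$.
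\end{corollary}

\begin{proof}
Since $\E|\ip{X,X'}|^k\le m_k^2$, Fubini's theorem gives
\[
I_f(X)-I_f(X_{rot})=\sum_{k\in K}a_k\big(I_k(X)-I_k(X_{rot})\big).
\]
Every term is nonnegative, so the minimizer is unique exactly when $(\nu,K)$ is rigid.
\end{proof}

\begin{remark}
On the unit sphere, $L^1(\nu_+)$ is one-dimensional. The condition then says that $K$ has infinitely many odd and infinitely many even elements, whereas \cite[Theorem 4.4]{Tan} assumes $K=\N$. For every compactly supported $\nu$, M\"untz's theorem shows that it suffices for $\sum1/k$ to diverge over both parts of $K$. These two special conditions are familiar from the theory of strictly positive definite kernels \cite{Pinkus} and of ridge functions \cite{DM}.
\end{remark}

\section{Discussion}

Our results concern the equality case of \eqref{tan} and the kernels for which it holds. They do not change the numerical values of the Welch bounds. For recent refinements of those bounds see \cite{CGBBP,DL}, and for the energies $\E|\ip{X,X'}|^p$ on the sphere with $p$ not an even integer see \cite{BGMPV}.

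The assumption $n\ge2$ is needed in Sections 4 and 5. On the line, every even kernel gives equality. Moreover, if $XX'$ is symmetric, then $(\E\,\sgn(X)|X|^{iy})^2=0$ for all real $y$, so $X$ is symmetric whatever its tails.

One question remains open. Theorem \ref{criterion} decides uniqueness from moments for each radial distribution with finite moments. For uniqueness from the distribution of the inner product, Corollary \ref{threshold} is exact for every gauge, but Theorem \ref{twin} needs a lower bound on the density. We do not know an exact criterion for an individual discrete or singular radial distribution.

\end{document}
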